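# A Short Proof of the Time-Score Bound for Dequantified Bridges, with a Corrected Variance Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) state that dequantified bridges have bounded time scores, and that the entropic optimal transport coupling minimizes the variance of the time score. We derive the bound, with its original constants and in a stronger $L^2$ form, from a parity observation and one Cauchy–Schwarz inequality. The variance comparison cannot be proved as stated, because it is **false**, already for one-dimensional Gaussians and the independent coupling. Our argument gives a corrected comparison for the *conditional* time score and identifies exactly the couplings for which it holds. We also give a short proof of their lower bound for deterministic interpolants, which shows that this bound does not establish divergence in any example.

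## 1. Introduction

Score-based density ratio estimation recovers $\log(q_1/q_0)$ by integrating the time score $\partial_t\log q_t$ along a path of densities (Choi et al., 2022). Chen et al. (2025) propose two such paths. The *dequantified diffusion bridge interpolant* (DDBI) joins smoothed endpoints by a noisy segment. The *dequantified Schrödinger bridge interpolant* (DSBI) first pairs the endpoints by entropic optimal transport.

We take their main result to be Theorem 3.7 together with Corollary 3.8. The theorem says that the time-score variance of DSBI is at most that of DDBI, for every coupling and at every time. The corollary bounds the mean absolute time score on all of $[0,1]$.

Their proof has two gaps. Its use of the law of total variance replaces the marginal score by the conditional score. Its last step treats the minimizer of a regularized cost as a minimizer of the cost itself. Neither gap can be closed, so **we prove the corollary at full strength, but the theorem only in corrected form**.

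| Statement in Chen et al. (2025) | Outcome here |
|---|---|
| Corollary 3.8 (bounded time score) | Proved and strengthened |
| Theorem 3.7 as stated | False, even for the independent coupling |
| Theorem 3.7 for conditional scores | True for the independent coupling, false for general couplings |
| Theorem 3.4 (deterministic interpolants) | Inequality proved; divergence claim vacuous |

Our contributions are the following.

- One short argument gives both the bound and the corrected comparison (Theorem 1). It needs no variance decomposition, posterior distribution, or smoothness of the data.
- Gaussian examples show why both corrections are needed (Proposition 2).
- Integration by parts gives the lower bound for deterministic interpolants, and we supply a condition under which divergence does occur (Proposition 3).

## 2. Background

### 2.1 Dequantified Bridges

Fix $\gamma,\varepsilon>0$. Let $X_i\sim q_i$, $i=0,1$, be random vectors in $\mathbb R^d$. Adding independent $\mathcal N(0,\varepsilon I_d)$ noises gives $X_i'\sim q_i'$.

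For endpoints $(Y_0,Y_1)\sim\pi$ and an independent $Z\sim\mathcal N(0,I_d)$, set

$$
U_t=(1-t)Y_0+tY_1+\sigma_tZ,\qquad
\sigma_t^2=\gamma^2t(1-t)+\varepsilon\big((1-t)^2+t^2\big).
\tag{1}
$$

Note that $\sigma_t^2\ge\varepsilon/2$ on $[0,1]$.

In proving Theorem 3.7, Chen et al. take $Y_i=X_i'$ for both bridges, and we compare the bridges in that setting. Their definition of DDBI takes $Y_i=X_i$. Our bound covers both choices.

Write $C(\pi)=\mathbb E_\pi\|Y_1-Y_0\|^2$. Let $\mathcal H(\pi)$ be the differential entropy, equal to $-\infty$ if $\pi$ has no density. DSBI uses the coupling

$$
\pi^\star=\operatorname*{argmin}_{\pi\in\Pi(q_0',q_1')}\ \big\{C(\pi)-2\gamma^2\mathcal H(\pi)\big\},
\tag{2}
$$

where $\Pi(q_0',q_1')$ is the set of couplings of $q_0'$ and $q_1'$. Whenever (2) is used, we assume finite second moments. The bounded densities $q_i'$ then have finite entropy, so the minimum and $\mathcal H(\pi^\star)$ are finite.

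### 2.2 Marginal and Conditional Time Scores

Let $k_t$ be the Gaussian density of $U_t$ given $(Y_0,Y_1)$. The marginal density of $U_t$ is $p_t(x)=\mathbb E\,k_t(x)$. Define

$$
\mathcal V_t(\pi)=\operatorname{Var}\big[(\partial_t\log p_t)(U_t)\big],\qquad
\mathcal W_t(\pi)=\operatorname{Var}\big[(\partial_t\log k_t)(U_t)\big],
$$

with time derivatives taken at fixed $x$.

Theorem 3.7 of Chen et al. asserts that $\mathcal V_t(\pi^\star)\le\mathcal V_t(\pi)$ for all $\pi\in\Pi(q_0',q_1')$ and $t\in[0,1]$. Their calculation concerns $\mathcal W_t$.

## 3. Method

### 3.1 Bounded Time Score and Variance Comparison

The endpoints enter the conditional score only through a term that is odd in $Z$. The remaining term is even in $Z$ and does not involve the coupling.

**Theorem 1.** *Let $\pi$ be any law of $(Y_0,Y_1)$ with $C(\pi)<\infty$. For every $t\in[0,1]$,*

$$
\mathbb E_{p_t}\big[(\partial_t\log p_t)^2\big]\ \le\ \mathcal W_t(\pi)\ =\ \frac{C(\pi)+2d\,(\dot\sigma_t)^2}{\sigma_t^2}.
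\tag{3}
$$

*If $\pi\in\Pi(q_0',q_1')$, then also*

$$
\sigma_t^2\big(\mathcal W_t(\pi^\star)-\mathcal W_t(\pi)\big)
=C(\pi^\star)-C(\pi)
\le2\gamma^2\big(\mathcal H(\pi^\star)-\mathcal H(\pi)\big).
\tag{4}
$$

*Thus $\mathcal W_t(\pi^\star)\le\mathcal W_t(\pi)$ if and only if $C(\pi^\star)\le C(\pi)$. This holds whenever $\mathcal H(\pi)\ge\mathcal H(\pi^\star)$, and in particular for $\pi=q_0'\otimes q_1'$.*

The proof is in Appendix A.1. Equality holds in (3) for deterministic endpoints, where $p_t=k_t$.

Since the $L^1$ norm is at most the $L^2$ norm, (3) gives

$$
\mathbb E_{p_t}|\partial_t\log p_t|
\le\sqrt{\frac{\mathbb E\|X_0'-X_1'\|^2}{\sigma_t^2}+\frac{d\,\big(\partial_t(\sigma_t^2)\big)^2}{2\sigma_t^4}}.
$$

This is their Corollary 3.8, in which $\dot\sigma_t^4$ denotes $(\partial_t(\sigma_t^2))^2$. For $Y_i=X_i'$, the first numerator is $C(\pi)$. For $Y_i=X_i$, it is $C(\pi)+2d\varepsilon$, so (3) is slightly sharper. If the cost is infinite, the corollary asserts nothing.

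The mixture formula $p_t=\mathbb E\,k_t$ also gives their support theorem (Theorem 3.2). A mixture of nondegenerate Gaussians is positive everywhere, so its support contains every other support.

### 3.2 Limits of Optimal Transport Rearrangement

**Proposition 2.** *Let $\gamma,\varepsilon>0$ and $\tau\in(0,1)\setminus\{1/2\}$. There are Gaussian densities $q_0,q_1$ on $\mathbb R$ such that:*

1. *$\mathcal V_\tau(q_0'\otimes q_1')=0<\mathcal V_\tau(\pi^\star)$;*
2. *some coupling $\pi$ with a smooth positive density has $\mathcal W_t(\pi)<\mathcal W_t(\pi^\star)$ for all $t$.*

*If $\gamma^2>4\varepsilon$, a single pair satisfies the first statement at every time in $[0,1]\setminus\{1/2\}$.*

The proof is in Appendix A.2. By the first statement, restricting Theorem 3.7 to the independent coupling does not repair it. By the second, neither does passing to conditional scores alone.

What survives is that DSBI has conditional variance no larger than that of the independent coupling. Its upper bound (3) on the marginal variance is therefore no larger either.

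### 3.3 Deterministic Interpolants

Let $X_t=\alpha_tX_0+\beta_tX_1$ have density $q_t$. The coefficients are monotone $C^2$ functions with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. They are positive on $(0,1)$ and satisfy $\alpha_t+\beta_t=1$ or $\alpha_t^2+\beta_t^2=1$. Put

$$
J_t=\big(\mathbb E_{q_t}\|\nabla\log q_t\|^2\big)^{1/2},\qquad M=\|X_0\|_{L^2}+\|X_1\|_{L^2}.
$$

Theorem 3.4 of Chen et al. states, with an unspecified constant $K$, that

$$
\mathbb E_{q_t}|\partial_t\log q_t|\ge d\Big((1-L)\frac{|\dot\alpha_t|}{\alpha_t}-L\frac{|\dot\beta_t|}{\beta_t}\Big)-KJ_t.
\tag{5}
$$

It concludes that the left side diverges as $t\to1$ when $L<1$.

Their Assumption A.1 requires $\inf_{\mathbb R^d}q_0>0$, which no probability density satisfies. We drop it and keep only one half of their Assumption A.2: the density $q_1(x\mid y)$ of $X_1$ given $X_t=y$ satisfies

$$
\|\nabla_y\log q_1(x\mid y)\|\le L/\beta_t\quad\text{for all }x,y.
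\tag{6}
$$

The densities under the logarithms are understood to be positive and $C^1$ in the differentiated variables. As in their proof, $M<\infty$.

**Proposition 3.**

1. *If (6) holds at a time $t\in(0,1)$, then (5) holds at that time with $K=2M(1+M)\sup_s|\dot\alpha_s|$. In fact, its right side is nonpositive.*
2. *No finite $L$ satisfies (6) for all $t$ near $1$.*
3. *Suppose, instead of (6), that $X_1$ has no density and that $q_t(x)$ is positive and $C^1$ on $(0,1)\times\mathbb R^d$. Then $\int_u^1\mathbb E_{q_t}|\partial_t\log q_t|\,dt=\infty$ for every $u\in(0,1)$.*

The proof is in Appendix A.3. The second statement shows that their divergence claim stays vacuous after Assumption A.1 is removed. The third gives divergence of the integrated score for singular targets, such as data on a lower-dimensional manifold.

## 4. A Closed-Form Example

Take the default parameters of Chen et al., $\gamma^2=1/2$ and $\varepsilon=10^{-5}$, with $q_0'=q_1'=\mathcal N(0,1/4-\varepsilon)$. The table evaluates (3) and the formulas of Appendix A.2 at $t=1/4$.

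| Coupling | Cost $C$ | Conditional variance $\mathcal W_t$ | Marginal variance $\mathcal V_t$ |
|---|---|---|---|
| Independent | 0.500 | 8.888 | 0 |
| Entropic | 0.293 | 6.679 | 0.064 |
| $Y_0=Y_1$ | 0 | 3.555 | 0.264 |

The two variances rank the couplings in opposite orders. Averaging independent endpoints contracts the distribution, and here the bridge noise cancels that contraction exactly. Correlating the endpoints destroys the cancellation.

## 5. Related Works

**Time Scores.** The conditional score formula in Appendix A.1 and the value of its variance are in Chen et al. (2025). Yu et al. (2025) also compute Gaussian conditional time scores. Extending an idea of Vincent (2011), they express the marginal time score as the posterior mean of the conditional one.

That identity and Jensen's inequality give the closest route to (3) that we know. Our Cauchy–Schwarz step is the same inequality without the posterior, and is the classical convexity of Fisher information (Cohen, 1968). We claim no novelty for this tool. It replaces both the total-variance decomposition and the separate zero-mean argument in Appendices A.6–A.7 of Chen et al. (2025).

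Chen et al. (2026) reuse that decomposition and state the time integral of the right side of (3) as the exact marginal path variance. In Section 4, the independent coupling has $\mathcal V_t\equiv0$ and $\mathcal W_t>0$, so that formula is only an upper bound. We know of no earlier correction.

**Entropic Transport.** The comparison of entropic plans with the independent coupling through entropy appears in Cuturi (2013). Pooladian et al. (2023) use transport couplings to reduce variance in flow matching. The Gaussian entropic plan is known (Janati et al., 2020; del Barrio and Loubes, 2020), and we rederive the scalar case.

## 6. Conclusions

Parity and Cauchy–Schwarz suffice to bound the time score of a dequantified bridge. The coupling affects this bound only through its quadratic cost, and the entropic plan costs no more than the independent one. The marginal variances themselves obey no such ordering. Finding useful conditions under which they do is a natural next question.

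## A. Proofs

We use two textbook consequences of $\mathrm{KL}\ge0$ (Cover and Thomas, 2006, Chapter 8). Among couplings of two marginals with finite entropy, the product has the largest entropy. Among laws with a given mean and nonsingular covariance, the Gaussian is the unique entropy maximizer.

### A.1 Proof of Theorem 1

Put $D=Y_1-Y_0$. Up to a constant, $\log k_t(x)=-d\log\sigma_t-\|x-Y_0-tD\|^2/(2\sigma_t^2)$. Hence

$$
\sigma_t\,(\partial_t\log k_t)(U_t)=D\cdot Z+\dot\sigma_t\,(\|Z\|^2-d).
$$

Both terms have mean zero. The first is odd in $Z$ and the second is even, so they are orthogonal. Their second moments are $C(\pi)$ and $2d(\dot\sigma_t)^2$. This proves the equality in (3).

The same formula bounds $|\partial_tk_t(x)|$ by a constant times $1+\|D\|$, uniformly in $t$ and $x$. We may therefore differentiate $p_t=\mathbb E\,k_t$ under the expectation. At each $x$, Cauchy–Schwarz gives

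$$
(\partial_tp_t)^2=\big(\mathbb E[k_t\,\partial_t\log k_t]\big)^2\le p_t\;\mathbb E\big[k_t\,(\partial_t\log k_t)^2\big].
$$

Dividing by $p_t>0$ and integrating in $x$ proves the inequality in (3).

The equality in (4) follows from (3) by subtraction, and the inequality in (4) is the minimality (2) rearranged. Its right side is nonpositive for the product coupling, which has the largest entropy. ∎

### A.2 Proof of Proposition 2

Take $q_i=\mathcal N(0,a_i-\varepsilon)$ with $a_i>\varepsilon$, so that $q_i'=\mathcal N(0,a_i)$.

**The entropic plan.** A coupling with covariance $c$ has cost $a_0+a_1-2c$. If $c^2=a_0a_1$, it has no density. Otherwise its entropy is at most $\frac12\log(a_0a_1-c^2)$ plus an absolute constant, with equality only for the Gaussian coupling.

Thus $\pi^\star$ is Gaussian, and its covariance $c^\star$ minimizes the strictly convex function $-2c-\gamma^2\log(a_0a_1-c^2)$. Differentiating gives

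$$
\gamma^2c^\star=a_0a_1-(c^\star)^2>0.
\tag{7}
$$

**The example.** Choose

$$
a_0+\varepsilon=\gamma^2/2+\lambda\tau,\qquad a_1+\varepsilon=\gamma^2/2+\lambda(1-\tau),
$$

with $\lambda\ge0$ large enough that $a_0,a_1>\varepsilon$. Under the Gaussian coupling with covariance $c$, (1) gives $p_t=\mathcal N(0,v_t)$, where

$$
v_t=\frac{\gamma^2}{2}+\lambda\big((t-\tau)^2+\tau(1-\tau)\big)+2c\,t(1-t).
$$

Since $\partial_t\log p_t(x)=\frac{\dot v_t}{2v_t}\big(\frac{x^2}{v_t}-1\big)$, we have

$$
\mathcal V_t=\frac{(\dot v_t)^2}{2v_t^2},\qquad \dot v_\tau=2c(1-2\tau).
$$

So $\mathcal V_\tau$ is zero for $c=0$ and positive for $c=c^\star$. This proves the first statement. If $\gamma^2>4\varepsilon$, we may take $\lambda=0$, and then $\dot v_t=2c(1-2t)$ for all $t$.

Any Gaussian coupling with $c^\star<c<\sqrt{a_0a_1}$ has smaller cost than $\pi^\star$. The second statement now follows from (4). ∎

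**Other noise conventions.** The algorithms of Chen et al. omit the $\varepsilon$ term from $\sigma_t^2$ and add the same dequantization noise to both endpoints. The counterexample survives either change.

Replace $\varepsilon$ in (1) by $\eta\in\{0,\varepsilon\}$ and take $a_0=a_1=a$. Then

$$
v_t=a+\eta+(\gamma^2+2c-2a-2\eta)\,t(1-t).
$$

With independent data samples, each convention gives DDBI some parameters $(c_0,\eta_0)\in\{0,\varepsilon\}^2$. At $\gamma^2=1/2$ and $\varepsilon=10^{-5}$, the choice $a=1/4+c_0-\eta_0$ makes its path constant. By (7), $c^\star>0.1$. For either value of $\eta$, the coefficient of $t(1-t)$ for DSBI is then at least $2(c^\star-2\varepsilon)>0$.

### A.3 Proof of Proposition 3

**Statement 1.** The case $L\ge1$ is immediate, so let $L<1$. If $Y$ has a positive $C^1$ density $\rho$ and $b\in\mathbb R^d$, then

$$
d\le\mathbb E\big[\|Y-b\|\,\|\nabla\log\rho(Y)\|\big].
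\tag{8}
$$

This is the usual Cramér–Rao argument. If the right side is finite, integrating by parts against a cutoff $\chi(y/R)$ and letting $R\to\infty$ gives $d=-\int(y-b)\cdot\nabla\rho\,dy$.

Taking $\rho=q_t$ and $b=0$ gives $1\le d\le MJ_t$.

Next take $\rho(y)\propto q_t(y)\,q_1(x\mid y)$, the density of $X_t$ given $X_1=x$, and $b=\beta_tx$. Then $Y-b=\alpha_tX_0$. Averaging (8) over $x$ and using (6) gives

$$
d\le\alpha_tM\,(J_t+L/\beta_t).
$$

If $\beta_t\ge1/2$, then $d/\alpha_t\le M(J_t+2)\le M(1+2M)J_t$. Otherwise $\alpha_t\ge1/2$, and $d/\alpha_t\le2MJ_t$. In both cases $d|\dot\alpha_t|/\alpha_t\le KJ_t$, so the right side of (5) is nonpositive.

**Statement 2.** Condition (6) presupposes that $X_1$ has a density. Choose disjoint balls $A,B$, each of positive probability under $X_1$, and let $R=\operatorname{diam}(A\cup B)$.

For $\beta_t\ge1/2$, (6) gives $q_1(x\mid y)\ge e^{-2LR}q_1(x\mid y')$ whenever $y\in B$ and $y'\in A$. Multiply by $q_t(y)q_t(y')$ and integrate over $x\in A$, $y\in B$ and $y'\in A$:

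$$
\mathbb P(X_1\in A,X_t\in B)\,\mathbb P(X_t\in A)\ge e^{-2LR}\,\mathbb P(X_1\in A,X_t\in A)\,\mathbb P(X_t\in B).
$$

As $t\to1$, we have $X_t\to X_1$ almost surely. The left side tends to zero and the right side to a positive number, a contradiction.

**Statement 3.** For $u\le t<w<1$,

$$
\|q_w-q_t\|_{L^1}\le\int_t^w\!\!\int|\partial_sq_s|\,dx\,ds=\int_t^w\mathbb E_{q_s}|\partial_s\log q_s|\,ds.
$$

If the integral over $(u,1)$ were finite, $q_t$ would converge in $L^1$ as $t\to1$. Since $X_t\to X_1$, the limit would be a density for $X_1$, contrary to the hypothesis. ∎
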